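# A symmetry dichotomy for augmented Lagrangian methods on problems with several global solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** Global convergence theorems for multiplier methods state that every limit point is a global solution. We study how far this can be sharpened when the solution is not unique and the subproblems are solved globally. For a unified class of convex kernels, the answer depends on whether the convex conjugate of the kernel is symmetric in the old and the new multiplier. Our problems satisfy a no-tie condition and a regularity condition that includes linear independence of the active gradients. For symmetric kernels, such as the quadratic and the modified Carroll kernels, consider any bounded run whose penalty parameters tend to infinity and whose limit points are optimal. Its multipliers have period at most two, asymptotically if there are finitely many solutions and in the Cesàro mean in general. For every nonsymmetric kernel, such as the exponential and the modified Frisch kernels, period three occurs with two constraints. Moreover, with $2N+1$ constraints and large enough penalty parameters, two iterations can reproduce exactly any continuously differentiable self-map of an $N$-dimensional cube. Two constraints are the minimum for period three, and three are the minimum for reproducing all interval maps in this way.

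**Keywords** Augmented Lagrangian function · Global optimization · Multiplier algorithm · Nonunique solutions · Farthest point · Chaos

## 1 Introduction

Our subject is the global optimization problem

$$(P)\qquad \min f(x)\quad \text{s.t. } g_i(x)\le 0,\ i=1,\dots,m,$$

with continuously differentiable data on $\mathbb R^n$. Its optimal value is $f^*$ and its set of global solutions is $X^*$. A kernel $P(s,t)$, defined for $s<a\le+\infty$ and $t\ge0$, gives the augmented Lagrangian

$$L(x,\lambda,c)=f(x)+\frac1c\sum_{i=1}^m P(cg_i(x),\lambda_i),$$

which is set to $+\infty$ if some $cg_i(x)\ge a$. The associated multiplier algorithm is

$$x^k\in\operatorname*{argmin}_{x\in\mathbb R^n}L(x,\lambda^k,c_k),\qquad \lambda_i^{k+1}=P_s(c_kg_i(x^k),\lambda_i^k),\tag{1}$$

where subscripts on $P$ denote partial derivatives. It covers the quadratic method [8,12,14], the exponential method [16] and the modified barrier methods [11].

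Wang and Li [17] grouped the kernels into three classes, called P-, R- and V-type. For the first two classes they gave penalty rules under which all limit points of $\{x^k\}$ lie in $X^*$, without assuming bounded multipliers. Conclusions of the same kind are known for safeguarded and otherwise modified methods [2,3,9] and in an axiomatic setting [5].

These results say nothing about how the iterates move along $X^*$. The theorems of [17] on the multipliers assume that $\{x^k\}$ converges. Its saddle point theorems allow several solutions, but require a multiplier common to all of them. Without a common multiplier, convergence can fail: Dolgopolik [5] gave an example in which the quadratic method oscillates between two global solutions. We know of no published result that determines which motions are possible for a given kernel.

The objective of this paper is to show that the kernels split into two groups with entirely different behavior. Let $d(\cdot,t)$ be the convex conjugate of $P(\cdot,t)$, and call the kernel symmetric if $d(u,t)=d(t,u)$. We prove the following for kernels satisfying $(K_1)$–$(K_3)$ of Sect. 2 and problems that are regular and tie-free in the sense of Sect. 3.

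1. For a symmetric kernel, the multipliers of a bounded run with $c_k\to\infty$ and optimal limit points have period at most two. This holds asymptotically if $X^*$ is finite, and in the Cesàro mean in general (Theorem 1).
2. Every nonsymmetric kernel admits a cycle of length three on a problem with two constraints, while one constraint never suffices (Theorems 1 and 2). For each kernel we determine all maps that can govern the motion among finitely many solutions with distinct multipliers (Theorem 3).
3. For every nonsymmetric kernel and every $C^1$ self-map $T$ of $[-1,1]^N$, there is a problem with $2N+1$ constraints on which two steps of (1) execute $T$ exactly, once the penalty parameters exceed a constant (Theorem 4). For $N=1$, three constraints are necessary for this form of simulation, whatever the kernel (Theorem 5).

The examples satisfy the boundedness assumptions of [17], linear independence and strict complementarity. They persist however fast $c_k$ grows. The dividing line is not the one between the three classes of [17], since the P-type class contains kernels of both kinds.

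Several ingredients have precedents. The correspondence between kernels and divergences is classical [15]. Our link between (1) and farthest points, Lemma 2, is a first-order sensitivity argument in the manner of Gauvin and Dubeau [6], and it serves only as a tool. Farthest points for Bregman distances were studied in [1]. The monotonicity argument for period two is folklore for metrics and resembles the one for symmetric threshold networks [7]. In game theory, equality of mixed derivatives characterizes potential games [10], and reaction dynamics with freely chosen payoffs can be chaotic [4,13]. Here the payoff is fixed by the kernel, and only the set of multipliers can be chosen. Our main work is to show that any asymmetry of the kernel, however slight, leaves enough freedom.

Section 2 introduces the kernels. Section 3 relates the algorithm to farthest multipliers. Section 4 proves the period-two law, Sect. 5 treats finite solution sets, and Sect. 6 treats arbitrary maps.

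## 2 Kernels and their divergences

### 2.1 Symmetric and nonsymmetric kernels

Fix $a\in(0,+\infty]$. Throughout the paper, $P:(-\infty,a)\times[0,\infty)\to\mathbb R$ has the following properties.

$(K_1)$ $P$ and $P_s$ are continuous, $P_s$ is nonnegative and nondecreasing in each variable, $P(0,t)=0$ and $P_s(0,t)=t$.

$(K_2)$ For $t>0$, $P_s(s,t)\to0$ as $s\to-\infty$, and $P_s(s,t)\to+\infty$ as $s\to a$.

$(K_3)$ On the open set where $t>0$ and $P_s>0$, the function $P$ is $C^2$, with $P_{ss}>0$ and $P_{st}>0$.

We call $P$ *smooth* if it is $C^\infty$ on that set. For nonnegative arguments, define

$$d(u,t)=\sup_{s<a}\{us-P(s,t)\},\qquad D(\mu,\lambda)=\sum_{i=1}^m d(\mu_i,\lambda_i).$$

The function $d$ is convex in $u$. By $(K_1)$, it is zero for $u=t$ and positive otherwise.

For $u,t>0$, the supremum is attained at the unique solution $s=\sigma(u,t)$ of $P_s(s,t)=u$. The implicit function theorem shows that $\sigma$ is $C^1$. Since $d_u=\sigma$ and $d_t=-P_t(\sigma,t)$, the function $d$ is $C^2$ on $(0,\infty)^2$, and

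$$\operatorname{sgn}\sigma(u,t)=\operatorname{sgn}(u-t),\qquad d_{ut}=-P_{st}/P_{ss}<0.\tag{2}$$

Put $J=[0,\infty)$ if $d$ is finite and continuous on $[0,\infty)^2$, and $J=(0,\infty)$ otherwise.

**Definition 1** The kernel is *symmetric* if $d(u,t)=d(t,u)$ for all $u,t>0$, and hence for all $u,t\in J$.

*Example 1* The four classical kernels are smooth, and direct calculation gives the following table. Here $s_+=\max\{s,0\}$.

| Kernel | $a$ | $P(s,t)$ | $d(u,t)$ | $J$ | Symmetric |
|---|---|---|---|---|---|
| Quadratic | $\infty$ | $\frac12((s+t)_+^2-t^2)$ | $\frac12(u-t)^2$ | $[0,\infty)$ | yes |
| Modified Carroll | $1$ | $ts/(1-s)$ | $(\sqrt u-\sqrt t)^2$ | $[0,\infty)$ | yes |
| Exponential | $\infty$ | $t(e^s-1)$ | $u\ln(u/t)-u+t$ | $(0,\infty)$ | no |
| Modified Frisch | $1$ | $-t\ln(1-s)$ | $t\ln(t/u)-t+u$ | $(0,\infty)$ | no |

*Example 2* Let $P(s,t)=\min_{\tau\ge s}\{t\tau+\phi(\tau)\}$, where $\phi$ is $C^2$ and superlinear, $\phi''>0$ and $\phi(0)=\phi'(0)=0$ (cf. [17, Example 2]). Then $d(u,t)=\phi^*(u-t)$, where $\phi^*$ is the conjugate of $\phi$. The kernel is symmetric exactly when $\phi$ is even.

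*Example 3* Consider a kernel $P(s,t)=t\phi(s)+\xi(s)$ with $a=+\infty$, $\phi$ bounded below and $\xi\ge0$ (cf. the exponential-type families in [17, Examples 3 and 6]). It is never symmetric. Indeed, for $t>1$ we have $\sigma(1,t)<0$, so $d(1,t)\le t\,|\inf\phi|$. On the other hand, $d(t,1)\ge ts-P(s,1)$ for every $s$, so $d(t,1)/t\to\infty$ as $t\to\infty$.

### 2.2 Two consequences of nonsymmetry

Write $w(u,t)=d(u,t)-d(t,u)$ for $u,t>0$.

**Lemma 1** *Suppose that the kernel is not symmetric.*

(a) *There exist $0<t_1<t_2<t_3$ such that*
$$d(t_1,t_2)=d(t_3,t_2),\qquad w(t_3,t_1)\ne w(t_3,t_2)+w(t_2,t_1).$$

(b) *There exist distinct $p,q>0$ such that $d_{ut}(q,p)\ne d_{ut}(p,q)$.*

*Proof* (a) Call $t_2\in(t_1,t_3)$ a midpoint of $[t_1,t_3]$ if $d(t_1,t_2)=d(t_3,t_2)$. Midpoints exist by the intermediate value theorem. Fix $0<t<u$. Cut $[t,u]$ at a midpoint, cut each piece at a midpoint, and continue.

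The mesh of these partitions tends to zero. To see this, fix $\delta>0$. The triples $t\le t_1\le t_2\le t_3\le u$ with $t_3-t_1\ge\delta$ and $d(t_1,t_2)=d(t_3,t_2)$ form a compact set, on which $t_1<t_2<t_3$. Thus, when an interval of length at least $\delta$ is cut, both pieces are shorter by at least a fixed positive amount.

If (a) fails, then $w(u,t)$ equals the sum of $w(t'',t')$ over the pieces $[t',t'']$ of each partition. Since $d$ and $d_u$ vanish on the diagonal, $w(t'',t')=O((t''-t')^2)$ uniformly on $[t,u]$. The sums therefore tend to zero. Hence $w(u,t)=0$ for all $t<u$, a contradiction.

(b) If (b) fails, then $w_{ut}=0$ on $(0,\infty)^2$. Integration over $[t_2,t_3]\times[t_1,t_2]$ gives $w(t_3,t_1)=w(t_3,t_2)+w(t_2,t_1)$, which contradicts (a). □

## 3 The multiplier algorithm and farthest multipliers

### 3.1 Limit behavior of the multipliers

**Definition 2** A *run* is a sequence satisfying (1) for all $k\ge0$, with $\lambda^0\ge0$ and $c_k>0$. It is *successful* if $c_k\to\infty$, the sequence $\{(x^k,\lambda^k)\}$ is bounded, and all limit points of $\{x^k\}$ lie in $X^*$.

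**Definition 3** Problem (P) is *regular* if $X^*$ is nonempty and compact and, at every $x\in X^*$, the active constraint gradients are linearly independent and the unique K-T multiplier $\mu(x)$ lies in $J^m$. In this case put

$$\Lambda=\mu(X^*),\qquad \Phi(\lambda)=\operatorname*{argmax}_{\nu\in\Lambda}D(\nu,\lambda)\quad(\lambda\in J^m).$$

A regular problem is *tie-free* if $\Phi(\lambda)$ is a single point for every $\lambda\in\Lambda$.

For the quadratic and the modified Carroll kernels, the requirement $\mu(x)\in J^m$ is automatic. Inactive constraints and zero multipliers are then allowed.

Every run satisfies

$$\nabla f(x^k)+\sum_{i=1}^m\lambda_i^{k+1}\nabla g_i(x^k)=0.\tag{3}$$

On a regular problem, linear independence has the following consequence.

$(*)$ If $x^k\to\bar x\in X^*$, if $\nabla f(x^k)+\sum_i\nu_i^k\nabla g_i(x^k)=0$, and if $\nu^k_i\to0$ for each $i$ inactive at $\bar x$, then $\nu^k\to\mu(\bar x)$.

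In particular, $\mu$ is continuous on $X^*$ and $\Lambda$ is compact. On a tie-free problem, $\Phi:\Lambda\to\Lambda$ is therefore continuous. It has no fixed point unless $\Lambda$ is a single point.

*Remark 1* The penalty rules of [17] produce successful runs. Let $f$ be bounded below and let $c_k\to\infty$. Assume one of the following:

- the kernel is of P-type, with lower bound $P(s,t)\ge r(t)$, and $\sum_i|r(\lambda_i^k)|=o(c_k)$;
- the kernel is of R-type, $r$ is a real number below $\inf_x\min_i g_i(x)$, and $\sum_iP(rc_k,\lambda_i^k)=o(c_k)$.

By [17, Theorems 1(a) and 3(a)], for every $\varepsilon>0$ the iterates eventually lie in

$$X_\varepsilon=\{x\mid f(x)\le f^*+\varepsilon,\ g_i(x)\le\varepsilon\text{ for all } i\}.$$

Suppose that (P) is regular and some $X_\varepsilon$ is bounded. Convexity gives $sP_s(s,t)\ge P(s,t)$, so in both cases $\lambda_i^{k+1}g_i(x^k)\ge-o(1)$. By (3) and $(*)$, $\lambda^{k+1}$ converges along every subsequence on which $x^k$ converges. Hence the run is successful.

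**Lemma 2** *Consider a successful run on a regular problem. Then $\operatorname{dist}(\lambda^k,\Lambda)\to0$. If $(x^k,\lambda^k)\to(\bar x,\lambda)$ along a subsequence, then $\lambda^{k+1}\to\mu(\bar x)$ along that subsequence, and $\mu(\bar x)\in\Phi(\lambda)$.*

*Proof* All limits are taken along the subsequence. Put $\bar\mu=\mu(\bar x)$, and let $I$ be the active set at $\bar x$. For $i\notin I$ we have $c_kg_i(x^k)\to-\infty$. Boundedness of the multipliers, $(K_1)$ and $(K_2)$ then give $\lambda_i^{k+1}\to0$. By $(*)$, $\lambda^{k+1}\to\bar\mu$. Since this applies to every convergent subsequence, $\operatorname{dist}(\lambda^k,\Lambda)\to0$ for the whole sequence. In particular $\lambda\in\Lambda\subset J^m$.

We estimate $\ell_k=c_k(L(x^k,\lambda^k,c_k)-f^*)$ from both sides.

Take $x\in X^*$ and $s\in(-\infty,a)^m$. Choose $h$ with $\nabla g_i(x)^Th=s_i$ for all $i$ active at $x$. Then $c_kg_i(x+h/c_k)$ tends to $s_i$ for these $i$, and to $-\infty$ for the others. Also $c_k(f(x+h/c_k)-f^*)\to-\mu(x)^Ts$. Comparing $x^k$ with $x+h/c_k$ and using the monotonicity of $P$ in $s$, we obtain

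$$\limsup\ell_k\le\sum_i\big(P(s_i,\lambda_i)-\mu_i(x)s_i\big).$$

Taking the infimum over $s$ gives

$$\limsup\ell_k\le-D(\mu(x),\lambda).\tag{4}$$

For the lower estimate, put $e_i^k=g_i(x^k)$ if $\bar\mu_i>0$, and $e_i^k=g_i(x^k)_+$ otherwise. Then $e^k\to0$. By linear independence, the functions $g_i$, $i\in I$, are part of a $C^1$ coordinate system near $\bar x$. For large $k$ there is thus a point $\hat x^k$ with

$$g_i(\hat x^k)=g_i(x^k)-e_i^k\quad(i\in I),\qquad \|\hat x^k-x^k\|=O(\|e^k\|_1).$$

This point is feasible, and $\bar\mu^Tg(\hat x^k)=0$. Since the gradient of $f+\bar\mu^Tg$ vanishes at $\bar x$, there are nonnegative $\varepsilon_k\to0$ such that

$$f(x^k)+\bar\mu^Tg(x^k)\ge f^*-\varepsilon_k\|e^k\|_1.$$

Put $u_i^k=\bar\mu_i+\varepsilon_k\operatorname{sgn}e_i^k$. The last inequality reads $f(x^k)+(u^k)^Tg(x^k)\ge f^*$, and $u^k\in J^m$ for large $k$. Therefore

$$\ell_k\ge\sum_i\big(P(c_kg_i(x^k),\lambda_i^k)-u_i^kc_kg_i(x^k)\big)\ge-D(u^k,\lambda^k)\to-D(\bar\mu,\lambda).$$

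Together with (4), this gives $D(\bar\mu,\lambda)\ge D(\mu(x),\lambda)$ for all $x\in X^*$. □

### 3.2 Problems with prescribed multipliers

We next construct problems on which the limit relation of Lemma 2 holds exactly.

Let $Z\subset\mathbb R^l$ be nonempty and compact, and let $\rho\ge0$ be a coercive $C^\infty$ function with zero set $Z$. Let $\Gamma:\mathbb R^l\to(0,\infty)^m$ be a $C^1$ map that is injective on $Z$ and takes all its values in $C=\operatorname{conv}\Gamma(Z)$. In the variables $x=(z,y)\in\mathbb R^l\times\mathbb R^m$, consider

$$\min\ \rho(z)-\sum_{i=1}^m\Gamma_i(z)\tanh y_i\quad\text{s.t. }\tanh y_i\le0,\ i=1,\dots,m.\tag{5}$$

For $\lambda\in(0,\infty)^m$, put $c(\lambda)=\max_{\nu\in C}\max_i|\sigma(\nu_i,\lambda_i)|$. Put $\bar c=\max_{\lambda\in C}c(\lambda)$.

**Lemma 3** *Problem (5) has the following properties.*

(a) *It is regular, $X^*=Z\times\{0\}$ and $\mu(z,0)=\Gamma(z)$. Its objective and constraint functions are bounded below, and $X_\varepsilon$ is bounded for small $\varepsilon$.*

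(b) *For $\lambda\in(0,\infty)^m$ and $c>c(\lambda)$, the global minimizers of $L(\cdot,\lambda,c)$ are exactly the points with*
$$z\in Z,\qquad\Gamma(z)\in\Phi(\lambda),\qquad c\tanh y_i=\sigma(\Gamma_i(z),\lambda_i)\quad(1\le i\le m).$$

(c) *Every run satisfies $\lambda^{k+1}=\Gamma(z^k)$. If $k\ge1$ and $c_k>\bar c$, then $z^k\in Z$ and $\lambda^{k+1}\in\Phi(\lambda^k)$. Every run with $c_k\to\infty$ is successful.*

*Proof* (a) On the feasible set the objective is nonnegative, and it vanishes exactly on $Z\times\{0\}$. There the constraint gradients are distinct coordinate vectors, and the multiplier is $\Gamma(z)$. The components of $\Gamma$ lie between two positive constants. This gives the lower bounds. It also shows that $\rho(z)$ and all $|\tanh y_i|$ are $O(\varepsilon)$ on $X_\varepsilon$.

(b) With $s_i=c\tanh y_i$, we have

$$L=\rho(z)+\frac1c\sum_i\big(P(s_i,\lambda_i)-\Gamma_i(z)s_i\big)\ge\rho(z)-\frac1cD(\Gamma(z),\lambda)\ge-\frac1c\max_{\nu\in\Gamma(Z)}D(\nu,\lambda).$$

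The last step uses the convexity of $D(\cdot,\lambda)$. Equality holds throughout exactly at the stated points, and these exist because $c>c(\lambda)$.

(c) Stationarity in $y$ gives $\lambda^{k+1}=\Gamma(z^k)\in C$. The rest follows from (b), which also gives $|\tanh y_i^k|\le\bar c/c_k$. □

By (b) and (c), a run exists from every positive $\lambda^0$ whenever $c_0>c(\lambda^0)$ and $c_k>\bar c$ for $k\ge1$.

*Remark 2* Any distinct positive vectors $\mu^1,\dots,\mu^N$ are the multipliers of a $C^\infty$ problem (5) with exactly $N$ solutions. Take $Z=\{1,\dots,N\}$, $\rho(z)=\prod_j(z-j)^2$ and $\Gamma=\sum_j\chi_j\mu^j$, where $\{\chi_j\}$ is a smooth partition of unity on $\mathbb R$ with $\chi_j(j)=1$. Since $\rho''(j)>0$, the second-order sufficient condition holds at every solution.

## 4 Period two for symmetric kernels

**Theorem 1** *Consider a successful run on a regular tie-free problem.*

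(a) *If the kernel is symmetric, then $\Phi$ has no cycle of length greater than two, and*
$$\lim_{K\to\infty}\frac1K\sum_{k<K}\|\lambda^{k+2}-\lambda^k\|=0.\tag{6}$$

(b) *If the kernel is symmetric and $X^*$ is finite, or if the kernel is arbitrary and $m=1$, then $\{\lambda^{2k}\}$ and $\{\lambda^{2k+1}\}$ converge.*

*If distinct solutions have distinct multipliers, the conclusions about $\{\lambda^k\}$ also hold for $\{x^k\}$.*

*Proof* Let $\pi_k$ be a point of $\Lambda$ nearest to $\lambda^k$. Lemma 2, compactness and the continuity of $\Phi$ give

$$\|\lambda^k-\pi_k\|\to0,\qquad\|\pi_{k+1}-\Phi(\pi_k)\|\to0.\tag{7}$$

(a) For $\lambda\in\Lambda$, put $V(\lambda)=D(\Phi(\lambda),\lambda)$. By symmetry,

$$V(\Phi(\lambda))\ge D(\lambda,\Phi(\lambda))=V(\lambda).$$

As there are no ties, equality holds exactly when $\Phi^2(\lambda)=\lambda$. This excludes longer cycles.

The function $\Delta=V\circ\Phi-V$ is continuous and nonnegative. By (7),

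$$\sum_{k<K}\Delta(\pi_k)=V(\pi_K)-V(\pi_0)+\sum_{k<K}\big(V(\Phi(\pi_k))-V(\pi_{k+1})\big)=o(K).$$

For each $\varepsilon>0$, compactness gives a constant $M_\varepsilon$ with $\|\Phi^2(\lambda)-\lambda\|\le\varepsilon+M_\varepsilon\Delta(\lambda)$ on $\Lambda$. Since $\|\lambda^{k+2}-\Phi^2(\pi_k)\|\to0$ by (7), relation (6) follows.

(b) If $\Lambda$ is finite, (7) gives $\pi_{k+1}=\Phi(\pi_k)$ for large $k$. The sequence $\{\pi_k\}$ then enters a cycle, which has length at most two by (a).

If $m=1$, the convexity of $d(\cdot,t)$ and the absence of ties show that $\Phi$ takes values in $\{\min\Lambda,\max\Lambda\}$. By (7), the multipliers approach this set. Choose $\pi_k$ as a nearest point of this set instead. Then (7) still holds, so again $\pi_{k+1}=\Phi(\pi_k)$ for large $k$, now on a set of at most two points.

Finally, an injective $\mu$ has a uniformly continuous inverse on $\Lambda$, and Lemma 2 gives $\|x^k-\mu^{-1}(\pi_{k+1})\|\to0$. This transfers both conclusions to $\{x^k\}$. □

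*Remark 3* Period two cannot be improved to convergence unless $\Lambda$ is a single point, because otherwise $\Phi$ has no fixed point. The no-tie condition cannot be omitted either. For the quadratic kernel, apply Remark 2 to the vertices of an equilateral triangle. By Lemma 3(b), for $c_k>\bar c$ every sequence of vertices without immediate repetition is the multiplier sequence of a run.

## 5 Cycles on finite solution sets

We first show that the period-two law fails for every nonsymmetric kernel. By Theorem 1(b), the number of constraints in the next result is the smallest possible.

**Theorem 2** *For every nonsymmetric kernel there is a regular tie-free $C^\infty$ problem of the form (5), with two constraints and three solutions, on which $\Phi$ is a cycle of length three. In every run with $c_k\to\infty$, the multipliers eventually have least period three, and all three solutions are limit points of $\{x^k\}$.*

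*Proof* Take $t_1<t_2<t_3$ from Lemma 1(a). By (2), the numbers

$$e_1=d(t_3,t_1)-d(t_2,t_1),\qquad e_3=d(t_1,t_3)-d(t_2,t_3)$$

are positive. Since $d(t_1,t_2)=d(t_3,t_2)$, we have

$$e_3-e_1=w(t_3,t_2)+w(t_2,t_1)-w(t_3,t_1)\ne0.$$

The convex function $d(\cdot,1)$ increases from $0$ to $\infty$ on $[1,\infty)$. Choose $v>1$ with $d(v,1)=(e_1+e_3)/2$, and put

$$\mu^1=(t_1,1),\qquad\mu^2=(t_2,v),\qquad\mu^3=(t_3,1).$$

Then

$$\begin{aligned}
D(\mu^2,\mu^1)-D(\mu^3,\mu^1)&=d(v,1)-e_1=(e_3-e_1)/2,\\
D(\mu^3,\mu^2)-D(\mu^1,\mu^2)&=d(t_3,t_2)-d(t_1,t_2)=0,\\
D(\mu^1,\mu^3)-D(\mu^2,\mu^3)&=e_3-d(v,1)=(e_3-e_1)/2.
\end{aligned}$$

The middle difference is strictly increasing in $t_3$. A small change of $t_3$ therefore makes all three differences nonzero and of the same sign. If they are positive, $\Phi$ is the cycle $\mu^1\to\mu^2\to\mu^3\to\mu^1$. If they are negative, it is the reverse cycle. Remark 2 and Lemma 3 complete the proof. □

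*Example 4* For the exponential kernel, the multipliers $(1,1)$, $(9,1)$, $(5,6)$ are visited cyclically in this order. The rounded values of $D(\nu,\lambda)$ are as follows.

| | $\nu=(1,1)$ | $\nu=(9,1)$ | $\nu=(5,6)$ |
|---|---|---|---|
| $\lambda=(1,1)$ | 0 | **11.78** | 9.80 |
| $\lambda=(9,1)$ | 5.80 | 0 | **6.81** |
| $\lambda=(5,6)$ | **5.60** | 4.50 | 0 |

On the same problem, the quadratic method ends by alternating between $(1,1)$ and $(9,1)$. For the modified Frisch kernel, the points $(1,1)$, $(3,9)$, $(9,1)$ form a cycle in this order.

When the number of constraints is unrestricted, the possible maps can be listed completely.

**Theorem 3** *Let $N\ge2$, and let $T$ be a self-map of $\{1,\dots,N\}$. Call $T$ realizable if some regular tie-free problem has exactly $N$ solutions, with distinct multipliers $\mu^1,\dots,\mu^N$ satisfying $\Phi(\mu^j)=\mu^{T(j)}$.*

(a) *For a symmetric kernel, $T$ is realizable if and only if all its cycles have length two.*

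(b) *For a nonsymmetric kernel, $T$ is realizable if and only if it has no fixed point.*

*Every realizable map is realized by a problem as in Remark 2.*

*Proof* Necessity follows from Theorem 1(a) and the absence of fixed points of $\Phi$.

For sufficiency, we first choose an $N\times N$ matrix $M$ with zero diagonal in which, for each $j$, the entry $M_{T(j),j}$ exceeds all other entries of column $j$ by at least one.

- In case (b), put $M_{T(j),j}=1$, and let the other entries be zero.
- In case (a), let $h(j)$ be the number of steps needed to reach a cycle from $j$. Put $M_{T(j),j}=M_{j,T(j)}=N-h(j)$, and let the other entries be zero. This matrix is symmetric. It has the required property because $h(i)=h(j)+1$ whenever $T(i)=j$ and $i\ne T(j)$.

Take $p,q$ from Lemma 1(b) in case (b), and any distinct $p,q>0$ in case (a). For small $\delta>0$, put

$$R_1=\int_q^{q+\delta}\!\!\int_p^{p+\delta}d_{ut}(u,t)\,dt\,du,\qquad R_2=\int_p^{p+\delta}\!\!\int_q^{q+\delta}d_{ut}(u,t)\,dt\,du.$$

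Both numbers are negative. They are equal in case (a) and different in case (b).

Let $Y=\{p,p+\delta,q,q+\delta\}$. For $e\in Y^N$, let $M^e$ be the matrix with entries $d(e_i,e_j)$. Fix $i\ne j$ and all components of $e$ other than $e_i$ and $e_j$. The mixed second difference of $M^e$ over $e_i\in\{q,q+\delta\}$ and $e_j\in\{p,p+\delta\}$ equals $R_1E_{ij}+R_2E_{ji}$, where $E_{ij}$ are the matrix units. Hence the span of the $M^e$ contains all $E_{ij}+E_{ji}$ in case (a). In case (b) we may exchange $i$ and $j$, and $R_1^2\ne R_2^2$ shows that the span contains all $E_{ij}$ with $i\ne j$. In both cases,

$$M=\sum_e\gamma_eM^e$$

for some real $\gamma_e$.

Put $m_e=\lfloor b\gamma_e\rfloor+b'$, where $b$ is large and the integer $b'$ makes every $m_e$ positive. Then

$$\sum_em_eM^e=bM+b'\sum_eM^e+O(1),$$

with an error bound independent of $b$ and $b'$. All off-diagonal entries of $\sum_eM^e$ are equal and positive, and its diagonal is zero. For large $b$, column $j$ of $\sum_em_eM^e$ therefore has its unique maximum in row $T(j)$.

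Let $\mu^j$ be the vector that lists the number $e_j$ exactly $m_e$ times for each $e\in Y^N$, in a fixed order of the $e$. These vectors are positive and distinct, and $D(\mu^i,\mu^j)$ is the $(i,j)$ entry of $\sum_em_eM^e$. Remark 2 now gives the problem. □

## 6 Simulation of arbitrary maps by nonsymmetric kernels

Let $Q=[-1,1]^N$. A map on $Q$ is called $C^1$ or $C^\infty$ if it has such an extension to a neighborhood of $Q$. The sine of a vector is taken componentwise.

**Definition 4** A regular tie-free problem *simulates* $T:Q\to Q$ if $\Lambda$ is the disjoint union of the images of two continuous injective maps $\alpha,\beta:Q\to(0,\infty)^m$ such that

$$\Phi(\alpha(\xi))=\beta(\xi),\qquad\Phi(\beta(\xi))=\alpha(T(\xi))\qquad(\xi\in Q).\tag{8}$$

**Theorem 4** *Suppose that the kernel is not symmetric, and let $T:Q\to Q$ be $C^1$. Then $T$ is simulated by a problem of the form (5) with $2N+1$ constraints, in variables $(z_0,z,y)\in\mathbb R\times\mathbb R^N\times\mathbb R^{2N+1}$. In every run with $c_k>\bar c$ for all $k\ge k_0\ge1$, we have*

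$$\sin z^{k+2}=T(\sin z^k)\qquad(k\ge k_0),$$

*and the subproblems with $k>k_0$ have unique global minimizers. If the kernel is smooth and $T$ is $C^\infty$, the data of the problem are $C^\infty$.*

*Proof* Take $p,q$ from Lemma 1(b), and put $\kappa=d_{ut}(q,p)$ and $\kappa'=d_{ut}(p,q)$. These numbers are negative and different, so $\kappa^2\ne\kappa'^2$.

Index the coordinates of $\mathbb R^{2N+1}$ by $0,\dots,2N$. Let $A$ have the entry $p$ in coordinates $0,\dots,N$ and the entry $q$ in the others. Let $B$ be obtained from $A$ by exchanging $p$ and $q$. We shall place $\alpha(Q)$ near $A$ and $\beta(Q)$ near $B$.

*Step 1: the surface near $A$.* Put $\theta=-\sigma(p,q)/\sigma(q,p)>0$, and choose $\omega\in\mathbb R$ with

$$d_{uu}(p,q)+\theta^2d_{uu}(q,p)+2\omega\sigma(q,p)<0.$$

For $\tau\in\mathbb R^N$ near $0$, define $\hat\alpha(\tau)$ by

$$\hat\alpha_0=p,\qquad\hat\alpha_j=p+\tau_j,\qquad\hat\alpha_{N+j}=q+\theta\tau_j+\omega\tau_j^2\qquad(1\le j\le N).$$

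For $\nu$ near $B$, put

$$G(\tau,\nu)=D(\hat\alpha(\tau),\nu),\qquad H(\tau,\nu)=D(\nu,\hat\alpha(\tau))-D(B,\hat\alpha(\tau))-\|\tau\|^2.$$

By the choice of $\theta$ and $\omega$, the function $G(\cdot,B)$ has zero gradient and negative definite Hessian at $0$. The same is true of $H(\tau,B)=-\|\tau\|^2$.

By continuity, we can choose disjoint open neighborhoods $W_A$ and $W_B$ of $A$ and $B$ in the positive orthant, and an open cube $U$ about $0$, with the following properties.

(i) Every value of $D$ on $W_A\times W_A$ or $W_B\times W_B$ is smaller than every value on $W_A\times W_B$ or $W_B\times W_A$.

(ii) $\hat\alpha(U)\subset W_A$, and $G(\cdot,\nu)$ and $H(\cdot,\nu)$ are strictly concave on $U$ for every $\nu\in W_B$.

*Step 2: the surface near $B$.* For parameters $\tau,\tau'$, consider the following $2N+1$ equations in $\nu$:

$$H(\tau,\nu)=0,\qquad\nabla_\tau H(\tau,\nu)=0,\qquad\nabla_\tau G(\tau',\nu)=0.\tag{9}$$

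Their left-hand sides are $C^1$, and they hold at $(\tau,\tau',\nu)=(0,0,B)$. A null vector $\eta$ of the Jacobian with respect to $\nu$ at this point satisfies

$$\sum_{i=0}^{2N}\sigma(B_i,A_i)\eta_i=0,\qquad\kappa\eta_j+\theta\kappa'\eta_{N+j}=0,\qquad\kappa'\eta_j+\theta\kappa\eta_{N+j}=0\quad(1\le j\le N).$$

Since $\theta(\kappa^2-\kappa'^2)\ne0$, the last two equations give $\eta_j=\eta_{N+j}=0$. The first then gives $\eta_0=0$, because $\sigma(q,p)\ne0$.

The implicit function theorem provides a $C^1$ solution $\nu=\hat\beta(\tau,\tau')$ of (9) near $(0,0)$, with $\hat\beta(0,0)=B$. Choose $\varepsilon>0$ such that $\varepsilon Q\subset U$ and $\hat\beta$ maps a neighborhood of $\varepsilon Q\times\varepsilon Q$ into $W_B$. Define

$$\alpha(\xi)=\hat\alpha(\varepsilon\xi),\qquad\beta(\xi)=\hat\beta(\varepsilon\xi,\varepsilon T(\xi)),\qquad S=\alpha(Q)\cup\beta(Q).$$

*Step 3: the farthest points.* By (ii) and the first two equations in (9), for all $\xi,\zeta\in Q$,

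$$H(\varepsilon\xi,\beta(\zeta))\le0,\quad\text{with equality exactly when }\xi=\zeta.$$

In particular, $\beta$ is injective, and $\alpha$ is injective by its definition. For fixed $\xi$, the functions $H(\varepsilon\xi,\cdot)$ and $D(\cdot,\alpha(\xi))$ differ by a constant. Hence $\beta(\xi)$ is the unique maximizer of $D(\cdot,\alpha(\xi))$ on $\beta(Q)$.

By (ii) and the last equation in (9), $G(\cdot,\beta(\xi))$ has its unique maximum on $U$ at $\varepsilon T(\xi)$. Hence $\alpha(T(\xi))$ is the unique maximizer of $D(\cdot,\beta(\xi))$ on $\alpha(Q)$. By (i), both points are the unique maximizers on all of $S$.

*Step 4: the problem.* In (5), take $(z_0,z)$ as the first block of variables, and put

$$Z=\{0,\pi/2\}\times[-\pi/2,\pi/2]^N,\qquad\Gamma(z_0,z)=\cos^2\!z_0\;\alpha(\sin z)+\sin^2\!z_0\;\beta(\sin z).$$

The map $\Gamma$ sends $Z$ bijectively onto $S$ and takes its values in $\operatorname{conv}S$. By Lemma 3(a) and Step 3, $\Lambda=S$, the problem is tie-free, and (8) holds.

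For $k\ge k_0$, Lemma 3(c) shows that $\lambda^{k+1}$ is $\alpha(\sin z^k)$ or $\beta(\sin z^k)$, and that $\lambda^{k+3}=\Phi^2(\lambda^{k+1})$. By (8), $\Phi^2\circ\alpha=\alpha\circ T$ and $\Phi^2\circ\beta=\beta\circ T$, which gives the recursion. Uniqueness of the minimizers follows from Lemma 3(b). For a smooth kernel, $d$ and $\hat\beta$ are $C^\infty$, which proves the last assertion. □

**Corollary 1** *For every smooth nonsymmetric kernel there is a regular tie-free $C^\infty$ problem with five variables and three constraints, whose solution set consists of two segments, with the following properties.*

(a) *The map $\Phi$ has cycles of every even length.*

(b) *There are an open ball $W$ of initial multipliers and a constant $c^*$ such that, for almost every $\lambda^0\in W$ and all $c_k>c^*$ with $c_k\to\infty$, the run exists, is unique, and has every point of $X^*$ as a limit point.*

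*Proof* Apply Theorem 4 with $N=1$ and $T(\xi)=2\xi^2-1$, so that $T^j(\cos2\pi\varphi)=\cos(2\pi2^j\varphi)$. The point given by $\varphi=1/(2^j-1)$ has least period $j$, which proves (a).

Almost every $\varphi$ contains every finite word in its binary expansion. Hence almost every $\xi\in[-1,1]$ has a dense orbit.

Near $B$, the equation $G_\tau(\tau,\nu)=0$ defines a smooth function $\tau(\nu)$ with $\tau(B)=0$. Since $\kappa'\ne0$, there is a ball $W$ about $B$, with closure in $W_B$, on which $|\tau|<\varepsilon$ and $\partial\tau/\partial\nu_1\ne0$. By (i) and (ii), $\Phi(\nu)$ is the single point $\alpha(\tau(\nu)/\varepsilon)$ for $\nu\in W$. By Fubini's theorem, $\tau(\nu)/\varepsilon$ has a dense orbit for almost every $\nu\in W$. Lemma 3 and (8) now give (b), with $c^*=\max\{\bar c,\sup_{\nu\in W}c(\nu)\}$. □

The next theorem shows that the number of constraints in Theorem 4 is optimal for $N=1$.

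**Theorem 5** *Whatever the kernel, no regular tie-free problem with $m\le2$ simulates the map $T(\xi)=-\xi$ of $[-1,1]$.*

*Proof* For $m=1$ the map $\Phi$ takes at most two values, so (8) is impossible. Suppose that (8) holds with $m=2$. Put $A=\alpha(0)$ and $B=\beta(0)$, so that $A\ne B$. Write $\alpha_\pm=\alpha(\pm\xi)$ and $\beta_\pm=\beta(\pm\xi)$. Choose a sequence $\xi\downarrow0$ along which

$$\frac{\alpha_+-\alpha_-}{\|\alpha_+-\alpha_-\|}\to v,\qquad\frac{\beta_+-\beta_-}{\|\beta_+-\beta_-\|}\to\eta.$$

Since $\Phi(\alpha_\pm)=\beta_\pm$, we have

$$D(\beta_+,\alpha_+)-D(\beta_-,\alpha_+)>0,\qquad D(\beta_-,\alpha_-)-D(\beta_+,\alpha_-)>0.$$

Divide each inequality by $\|\beta_+-\beta_-\|$, and divide their sum by $\|\beta_+-\beta_-\|\,\|\alpha_+-\alpha_-\|$. The mean value theorem gives, in the limit,

$$\sum_{i=1}^2\sigma(B_i,A_i)\eta_i=0,\qquad\sum_{i=1}^2d_{ut}(B_i,A_i)v_i\eta_i\ge0.\tag{10}$$

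In the same way, $\Phi(\beta_\pm)=\alpha_\mp$ gives

$$\sum_{i=1}^2\sigma(A_i,B_i)v_i=0,\qquad\sum_{i=1}^2d_{ut}(A_i,B_i)v_i\eta_i\le0.\tag{11}$$

In the plane, the two equations determine the unit vectors $v$ and $\eta$ up to sign. For some $\gamma\ne0$ we therefore have

$$v_1\eta_1=\gamma\,\sigma(A_2,B_2)\sigma(B_2,A_2),\qquad v_2\eta_2=\gamma\,\sigma(A_1,B_1)\sigma(B_1,A_1).$$

By (2), the two products of values of $\sigma$ are nonpositive, and at least one is negative. Since $d_{ut}<0$, the second sums in (10) and (11) are both nonzero and have the sign of $\gamma$. This is a contradiction. □

We collect the results in one criterion.

**Theorem 6** *For a kernel satisfying $(K_1)$–$(K_3)$, the following are equivalent.*

(a) *The kernel is symmetric.*

(b) *Relation (6) holds for every successful run on every regular tie-free problem.*

(c) *On every regular tie-free problem with two constraints and three solutions, the multipliers of every successful run have at most two limit points.*

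(d) *No regular tie-free problem simulates the map $T(\xi)=-\xi$ of $[-1,1]$.*

*Proof* Theorem 1 shows that (a) implies (b) and (c). It also shows that (a) implies (d), since a simulation of this map has cycles of length four. If (a) fails, Theorem 2 refutes (b) and (c), and Theorem 4 refutes (d). □

*Remark 4* In all our examples, $\lambda^k\in C$ for $k\ge1$, and the penalty parameters need only exceed a constant. The cycles and the dense orbits are therefore unaffected by a faster increase of $c_k$, or by projection of the multipliers onto a safeguarding box that contains $C$.

## 7 Conclusions

For the kernels and the regular tie-free problems considered here, the symmetry of the conjugate decides how far the limit point theorems of [17] can be strengthened. With a symmetric kernel, successful runs obey a period-two law. With any other kernel, the algorithm can follow any finite map without fixed points and can simulate any $C^1$ self-map of a cube.

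Three questions are not settled here. The first is whether $2N+1$ constraints are necessary for $N\ge2$. The second is whether two constraints allow chaotic motion of a different form, since Theorem 5 concerns only simulation in the sense of Definition 4. The third is whether the Cesàro mean in (6) can be replaced by an ordinary limit when $X^*$ is infinite.
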